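# Stochastic Approximation for Nonholonomic Stochastic Control: Optimal Finite-Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a driftless control system with bounded inputs that evolves by a noisy stochastic approximation recursion, and ask how fast it can be brought to a prespecified state. Existing finite-sample bounds fix a feedback and derive a rate from a Lyapunov function of the continuous system. We determine the best rate over all policies and all step-size sequences for nonholonomic systems, the classical systems that admit no continuous stabilizing feedback.

At every regular target and for every integer $q\ge1$, the optimal $L^q$ error is of order $k^{-1/(2\lambda_q)}$, where $\lambda_q$ is an explicit rational number computed from Lie brackets. The upper and lower bounds match up to constants. We always have $\lambda_2<3$, and $3$ is the best universal bound. A mean-square error of $o(k^{-1/3})$ is therefore attainable however many brackets controllability requires, whereas the best almost sure rate can be an arbitrarily slow power of $k$. The optimal policy makes short, large excursions at random times. The lower bound rests on a ball-box type estimate for the running cost $|x-x^*|^q$. We compute the exponents for a vehicle with any number of trailers.

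## 1 Introduction

This paper concerns the controlled recursion

$$x_{k+1}=x_k+\alpha_k\big(F(x_k,u_k)+w_k\big),\qquad F(x,u)=\sum_{i=1}^m u^if_i(x), \tag{1}$$

with state $x_k\in\mathbb R^n$, control $u_k\in[-1,1]^m$, noise $w_k$ and deterministic step sizes $\alpha_k>0$. The controller wants $x_k$ to converge to a given state $x^*$. We are interested in the nonholonomic case: the vectors $f_i(x^*)$ do not span $\mathbb R^n$, but the Lie brackets of the $f_i$ do. Wheeled robots, vehicles with trailers and rolling bodies are of this kind. Noise moves the state in every direction, and some directions can be corrected only by maneuvering.

Recursion (1) is a Stochastic Approximation (SA) scheme [2, 3] for the continuous system

$$\dot x=F(x,u). \tag{2}$$

Nguyen and Maguluri [1] analyze it, for general $F$, under a feedback that stabilizes (2). They assume a Lyapunov function with

$$C_1|x-x^*|^a\le V(x)\le C_2|x-x^*|^a,\qquad \dot V\le-\gamma V^\beta,\quad \beta\ge1. \tag{3}$$

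Put $d=1+a(\beta-1)/2$. Their mean-square rates are $k^{-1}$ for $\beta=1$, $k^{-1/(2d-1)}$ for smooth $V$ with $a=2$, and $k^{-1/(3d-1)}$ for non-smooth $V$.

Two things remain unknown after such an analysis. It evaluates one feedback, so it does not say how well the control problem can be solved. Its proofs also use a Lipschitz closed-loop field. By Brockett's theorem [6], this excludes nonholonomic systems at regular targets, although these systems are a main reason for allowing non-smooth Lyapunov functions. We determine the optimal rate for exactly this class.

### 1.1 Main contributions

**Results:** For each integer $q\ge1$ we define a number $\lambda_q$ by assigning weights to Lie brackets. Let $\ell$ be the nesting depth of brackets needed to span $\mathbb R^n$ at $x^*$.

1. An explicit policy achieves $\|x_k-x^*\|_{L^q}=O(k^{-1/(2\lambda_q)})$. We also give finite-time bounds for constant and for more slowly decaying step sizes (Theorem 1).
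2. At a regular target, no policy and no step-size sequence improves this by more than a constant factor (Theorem 2). The policies may be discontinuous, randomized and history dependent.
3. The optimal mean-square sample complexity is $\Theta(\varepsilon^{-\lambda_2})$, with $\lambda_2<3$ for every system (Corollary 1). The optimal almost sure exponent is $1/(2\ell)$ (Corollary 2).
4. Every Lyapunov function of the form (3) has $2d-1\ge\ell$ (Proposition 1). For $\ell\ge3$, this approach would therefore miss the optimal rate even if the smooth-case bound of [1] were available.

**Methodology:** The key quantity is the cost $\int|x-x^*|^q\,dt$ of removing an error of size $r$. A slow maneuver stays close to the target, and a fast maneuver goes far from it. The cheapest maneuvers nest both kinds, at up to $q$ different amplitudes. We construct these maneuvers, together with functions certifying that nothing cheaper exists. We then balance this cost against the noise.

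**Examples:** For a vehicle with $T\ge1$ trailers, the optimal mean-square error is of order $k^{-(T+2)/(3T+3)}$. We also exhibit two systems with the same growth vector and different optimal rates.

### 1.2 Relevant literature

Finite-sample analysis of SA through Lyapunov functions and Moreau envelopes is developed in [4, 1] and surveyed in [5]. In that literature the mean field is given.

Deterministic nonholonomic systems can be stabilized by time-varying or discontinuous feedback [7, 8, 9]. The closest stochastic work is that of Osinenko, Yaremenko and Malaniya [10]. They use a non-smooth control Lyapunov function to stabilize a noisy sampled system to a ball whose radius they estimate. They do not give lower bounds. To our knowledge, optimal rates for nonholonomic systems under additive noise were not known.

The geometry of small maneuvers is classically described by the ball-box theorem [11, 12]. The complexity of motion planning in sub-Riemannian tubes is studied in [13, 14], and [14] also estimates the cost of holding a state against a drift. The exponents there are bracket lengths. Our exponents also depend on the shape of the brackets, because our running cost vanishes at the target.

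We borrow several ideas. Commutators of flows are classical [11]. Stabilization by repeated open-loop steering appears in [15]. Part 1 of the proof of Lemma 5 is modeled on the elimination procedure behind Sussmann's product expansion [16], and Part 2 adapts Bellaïche's construction of privileged coordinates [12]. Balancing deviation against intervention cost is familiar from impulse control [17]. There the intervention cost is part of the data, while here it has to be found.

### 1.3 Paper organization

Section 2 gives the notation and the model. Section 3 states the results, Section 4 outlines the proofs, and Section 5 works out examples. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. For a vector field $f$, its flow is $e^{tf}$, and $fh=\langle\nabla h,f\rangle$. The Lie bracket is $[f,g]=Dg\,f-Df\,g$.

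A *bracket* is a formal expression built from $f_1,\dots,f_m$. We use the same symbol for the vector field it defines. Each $f_i$ has length $1$ and depth $0$, and

$$\operatorname{len}[b',b'']=\operatorname{len}b'+\operatorname{len}b'',\qquad \operatorname{dep}[b',b'']=1+\max\{\operatorname{dep}b',\operatorname{dep}b''\}.$$

Let $\mathcal D_j$ be the module over smooth functions generated by the brackets of depth at most $j$, and let $\mathcal D_j(x)$ be its space of values at $x$. The *derived length* $\ell$ is the least $j$ with $\mathcal D_j(x^*)=\mathbb R^n$. The *degree of nonholonomy* $s$ is the least integer such that the brackets of length at most $s$ span $\mathbb R^n$ at $x^*$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fields, $x^*$, $q$ and the noise constants.

### 2.2 System model and general assumptions

The initial state $x_0$ is deterministic. Let $\mathcal F_k$ contain the history up to and including the choice of $u_k$, together with the controller's random draws so far. A *policy* is any $\mathcal F_k$-measurable choice of $u_k\in[-1,1]^m$. Some bound on the inputs is needed, since otherwise the noise could be removed by shrinking $\alpha_k$ while keeping $\alpha_ku_k$ fixed.

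**Assumption 1 (Noise).** For some $\sigma_1>0$ and all $k$,
$$\mathbb E[w_k\mid\mathcal F_k]=0,\qquad \mathbb E\big[e^{|w_k|^2/\sigma_1^2}\mid\mathcal F_k\big]\le2.$$

**Assumption 2 (Nonholonomic controllability).** The fields $f_i$ are smooth and bounded, with bounded derivatives of every order. There is a finite set $\mathcal B$ of brackets such that $\sum_{b\in\mathcal B}\langle b(x),v\rangle^2\ge c|v|^2$ for all $x,v$. Moreover, $\ell\ge1$.

The global part of Assumption 2 lets the controller recover from large deviations. The exponents below depend only on the fields near $x^*$.

## 3 Main Results

### 3.1 The bracket exponent

Fix an integer $q$ with $1\le q\le\ell$. For $j=0,\dots,q-1$, put $\theta_j=1/(q+1-j)$. Starting from $\omega_{-1}\equiv\infty$, define the weight of a bracket at level $j$ by

$$\omega_j(b)=\begin{cases}\theta_j & \text{if }\operatorname{dep}b\le j,\\[2pt] \min\{\omega_{j-1}(b),\ \omega_j(b')+\omega_j(b'')\} & \text{if } b=[b',b'']\text{ and }\operatorname{dep}b>j.\end{cases} \tag{4}$$

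Let $\kappa_q$ be the least $\kappa$ such that the brackets with $\omega_{q-1}(b)\le\kappa$ span $\mathbb R^n$ at $x^*$. It exists because all weights are positive multiples of $1/(q+1)!$. Define

$$\lambda_q=q+1-\frac1{\kappa_q}\quad(q\le\ell),\qquad\qquad \lambda_q=\ell\quad(q>\ell). \tag{5}$$

**Lemma 1.** For $q\le\ell$ we have $1\le\kappa_q\le s/(q+1)$, and $\kappa_\ell=1$. Hence $q\le\lambda_q\le(q+1)(1-1/s)$ and $\lambda_\ell=\ell$.

For $q=2$ the rule is short. Brackets of length at most two have weight $1/2$. Any other bracket $b=[b',b'']$ has the smaller of $\operatorname{len}(b)/3$ and the sum of the weights of $b'$ and $b''$.

### 3.2 Stochastic control of nonholonomic systems

From now on $\lambda=\lambda_q$ and $\xi^*=(\lambda+1)/(2\lambda)$.

**Theorem 1.** Under Assumptions 1 and 2, for each integer $q\ge1$ there are $c,C>0$ with the following property. Let

$$\alpha_k=\frac{\alpha}{(k+K)^\xi},\qquad 0\le\xi\le\xi^*,\qquad \alpha_0\le c,\qquad K\alpha_0^{1/\xi^*}\ge C. \tag{6}$$

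Put $E_0=e^{|x_0-x^*|}-1$ and $\phi=c\,\alpha^{1/\xi^*}$. Then there is a policy satisfying the following bounds for all $k\ge0$.

**For $\xi=\xi^*$** (in which case $\phi\ge1$):
$$\|x_k-x^*\|_{L^q}\le CE_0\Big(\frac K{k+K}\Big)^{\phi}+\frac{C\alpha^{1/(\lambda+1)}}{(k+K)^{1/(2\lambda)}}.$$

**For $\xi\in(0,\xi^*)$:**
$$\|x_k-x^*\|_{L^q}\le CE_0\exp\Big[-\phi\,\frac{(k+K)^{1-\xi/\xi^*}-K^{1-\xi/\xi^*}}{1-\xi/\xi^*}\Big]+\frac{C\alpha^{1/(\lambda+1)}}{(k+K)^{\xi/(\lambda+1)}}.$$

**For $\xi=0$:**
$$\|x_k-x^*\|_{L^q}\le CE_0e^{-\phi k}+C\alpha^{1/(\lambda+1)}.$$

**Discussion of step sizes:** For $\xi=0$, condition (6) only asks that $\alpha$ be small. For $0<\xi<\xi^*$, it holds for any $\alpha$ once $K$ is large. For $\xi=\xi^*$, one first takes $\alpha$ large and then $K$ large.

**Connection to state feedback:** Suppose the $w_k$ are i.i.d. and $w_k$ is independent of $\mathcal F_k$. Drawing $u_k$ from its conditional law given $x_k$ then preserves the law of every $x_k$, by induction on $k$. This is the argument of Derman and Strauch [18]. The same bounds therefore hold for a randomized, time-varying feedback with no memory.

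### 3.3 Lower bounds for all policies and step sizes

The lower bounds need noise in all directions and a non-singular target.

**Assumption 3 (Non-degenerate noise).** $\mathbb E[w_kw_k^\top\mid\mathcal F_k]\succeq\sigma_0^2I$ for some $\sigma_0>0$.

**Assumption 4 (Regular target).** For each $j$, $\dim\mathcal D_j(x)$ is constant near $x^*$.

These dimensions are lower semicontinuous in $x$, so regular targets form an open dense set.

**Theorem 2.** Under Assumptions 1–4, for each integer $q\ge1$ there is $c>0$ such that every policy satisfies the following, from every initial state.

**For arbitrary step sizes $\alpha_k>0$:**
$$\limsup_{k\to\infty}\ k^{1/(2\lambda)}\,\|x_k-x^*\|_{L^q}\ge c.$$

**For the step sizes (6), with $\alpha_0\le c$:** for every $k_0\ge0$,
$$\max\Big\{\|x_k-x^*\|_{L^q}:\ k_0\le k\le k_0+\alpha_{k_0}^{-1/\xi^*}\Big\}\ \ge\ c\,\alpha_{k_0}^{1/(\lambda+1)}.$$

Thus the noise term in Theorem 1 is optimal in all three regimes, and no other step-size sequence improves on $\xi=\xi^*$. These are statements about guarantees that hold at all large times. They do not concern a controller tuned to a single deadline.

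**Corollary 1 (Mean-square error).** Under Assumptions 1–4, the optimal convergence rate of $\mathbb E|x_k-x^*|^2$ is $\Theta(k^{-1/\lambda_2})$. For a small constant step size $\alpha$, the optimal value of $\limsup_k\mathbb E|x_k-x^*|^2$ is $\Theta(\alpha^{2/(\lambda_2+1)})$. Here

$$\lambda_2=1\ \text{ if }\ell=1,\qquad \lambda_2=2\ \text{ if }\ell=2,\qquad 2<\lambda_2\le3-\frac3s\ \text{ if }\ell\ge3.$$

The upper bounds need only Assumptions 1 and 2. In particular, $o(\varepsilon^{-3})$ samples suffice for mean-square error $\varepsilon$ at every target, regular or not.

**Corollary 2 (Almost sure rate).** Under Assumptions 1–4, for every $\epsilon>0$ some policy and step sizes give $|x_k-x^*|=O(k^{-1/(2\ell)+\epsilon})$ almost surely. On the other hand, for every policy and all step sizes,
$$\sum_k|x_k-x^*|^{2\ell}=\infty\quad\text{almost surely.}$$

When $\ell\ge3$ we have $\lambda_2<\ell$. Every policy with the optimal mean-square rate must then make, infinitely often, excursions that are polynomially larger than its root-mean-square error.

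### 3.4 Comparison with Lyapunov certificates

**Proposition 1.** Let Assumptions 2 and 4 hold. Suppose that from every state near $x^*$ there is a trajectory of (2), with controls in $[-1,1]^m$, along which $V$ is absolutely continuous and (3) holds. Then $2d-1\ge\ell$.

A mean-square bound of the form $k^{-1/(2d-1)}$ is therefore never better than $k^{-1/\ell}$. Condition (3) keeps trajectories within a constant multiple of the initial error, which rules out the excursions described above.

## 4 Proof outlines

Take $x^*=0$ and $q\le\ell$, and write $\kappa=\kappa_q$. The proofs have three steps.

**Step 1 (Constructing cheap maneuvers).** A bracket of depth $j$ can be followed for a distance $R$ inside a ball of radius $O(R)$, using $O(R^{-j})$ moves of duration $R$. The cost $\int|x|^q\,dt$ is $O(R^{q+1-j})$, so a budget $\delta$ buys the distance $\delta^{\theta_j}$. Taking a commutator multiplies the two distances. It only adds the two costs, provided that the displacement left by each maneuver is no larger than the smallest moves of the other. The levels in (4) enforce this condition. As a result, an error $r$ can be removed at cost $O(r^{1/\kappa})$.

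**Step 2 (Showing that nothing is cheaper).** We factor out the directions of $\mathcal D_0,\dots,\mathcal D_{q-1}$ one after another. This produces a coordinate $h_0$ that can move by only $O(\delta^\kappa)$ along any path from the origin of cost $\delta$. The estimate takes the form of differential inequalities, which remain usable in the presence of noise.

**Step 3 (Obtaining the finite-time bounds).** With step size $\alpha$, the noise creates an error $r$ in $r^2/\alpha^2$ steps, that is, in continuous time $r^2/\alpha$. Waiting this long costs $r^{q+2}/\alpha$, and the repair costs $r^{1/\kappa}$. The two balance when $\alpha=r^{\lambda+1}$, so one cycle takes $r^{-2\lambda}$ steps. For the upper bound, starting each repair at a random time turns this average estimate into a bound at every $k$. For the lower bound, the noise in $h_0$ must either remain in the state or be paid for.

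## 5 Examples

The number $\lambda_q$ is unchanged by changes of coordinates and invertible changes of inputs (Appendix 7.1.3). A local model can be made to satisfy Assumption 2 without changing it near $x^*$. One multiplies its fields by a cutoff $\chi$ and adds the inputs $(1-\chi)\partial_i$.

### 5.1 A vehicle with trailers

Consider a unicycle towing $T$ trailers, so that $n=T+3$. Its fields are trigonometric polynomials in the angles, and their brackets span everywhere [19]. Periodicity then gives Assumption 2. Near an aligned configuration, the system is equivalent [20] to the chained form

$$f_1=\partial_1+x_2\partial_3+\dots+x_{n-1}\partial_n,\qquad f_2=\partial_2.$$

Here Assumption 4 holds, $\ell=T+1$ and $s=T+2$. Appendix 7.4 shows that $\lambda_q=(q+1)(T+1)/(T+2)$ for $q\le T+1$.

| Trailers | Optimal mean-square error | Best rate of the form $k^{-1/(2d-1)}$ allowed by Proposition 1 |
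|---|---|---|
| $0$ | $k^{-1}$ | $k^{-1}$ |
| $1$ | $k^{-1/2}$ | $k^{-1/2}$ |
| $2$ | $k^{-4/9}$ | $k^{-1/3}$ |
| $5$ | $k^{-7/18}$ | $k^{-1/6}$ |
| $T\ge1$ | $k^{-(T+2)/(3T+3)}$ | $k^{-1/(T+1)}$ |

Since $\lambda_2\to3$ as $T\to\infty$, the universal exponent $3$ cannot be lowered.

### 5.2 Two systems with the same growth vector

Take left-invariant fields $f_1=X_1$ and $f_2=X_2$ for the six-dimensional Lie algebra whose nonzero relations are

$$[X_1,X_i]=X_{i+1}\quad(i=2,3,4),\qquad [X_2,X_5]=X_6=-[X_3,X_4].$$

The brackets of length at most $1,\dots,5$ span spaces of dimensions $2,3,4,5,6$. This growth vector is the same as for three trailers. Yet $\lambda_2=7/3$ here (Appendix 7.4), against $12/5$ for three trailers. The system also has $\ell=3$, like the vehicle with two trailers, for which $\lambda_2=9/4$. So neither the growth vector nor the derived length determines the mean-square rate.

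## 6 Conclusion and Future works

We have found the optimal rate of controlled SA for nonholonomic systems at regular targets, in every integer moment and almost surely. Three questions remain open.

- At singular targets we prove only the upper bound, and we do not expect it always to be sharp. For example, the system $f_1=\partial_1$, $f_2=(x_2+x_1^3)\partial_2$ has $\ell=3$ at the origin but is locally exponentially stabilized by $u=(-x_1,-1)$.
- Our maneuvers use time reversal, so systems with drift need another construction.
- Our policy is randomized and time-varying. We do not know whether a single deterministic map $u_k=\rho(x_k)$ attains the optimal rate with diminishing step sizes.

## 7 Appendix

Throughout, $x^*=0$, and $\kappa=\kappa_q$ when $q\le\ell$.

### 7.1 Proof of useful lemmas

#### 7.1.1 Proof of Lemma 1

We claim that every bracket $b$ of depth $e\ge j$ satisfies

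$$\omega_j(b)\ge\min\{1,(e-j+1)\theta_j\}. \tag{7}$$

In particular, $\omega_j\ge\theta_j$ for all brackets. We use induction on $j$ and, for fixed $j$, on $e$. The case $e=j$ is the definition. If $e>j$, one factor of $b$ has depth $e-1$ and the other has weight at least $\theta_j$, so $\omega_j(b')+\omega_j(b'')$ obeys (7). So does $\omega_{j-1}(b)$, because $\min\{1,(e-j+1)/(q-j+1)\}$ is nonincreasing in $j$.

A spanning family contains a bracket of depth at least $\ell\ge q$, so (7) gives $\kappa_q\ge1$. Brackets of depth at most $q$ have $\omega_{q-1}\le2\theta_{q-1}=1$, so $\kappa_\ell=1$. Finally, $\omega_0(b)=\operatorname{len}(b)/(q+1)$ and $\omega_j\le\max\{\theta_j,\omega_{j-1}\}$. Hence $\kappa_q\le\max\{1/2,\,s/(q+1)\}$, which gives the upper bound since $\kappa_q\ge1$. ∎

#### 7.1.2 Construction of the maneuvers

For a family of smooth maps $A:\mathbb R^n\to\mathbb R^n$, write $A=\mathcal O(\varepsilon)$ if $\|A\|_{C^p}\le C_p\varepsilon$ for every $p\ge0$, uniformly over the family.

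**Lemma 2.** The following hold for diffeomorphisms of $\mathbb R^n$ and small $\varepsilon,\varepsilon'$.

(i) If $\Phi_i=\mathrm{id}+A_i$ with $A_i=\mathcal O(\varepsilon_i)$ uniformly in $i$, and $\sum_i\varepsilon_i\le\varepsilon$, then the composition of the $\Phi_i$ is $\mathrm{id}+\sum_iA_i+\mathcal O(\varepsilon^2)$.

(ii) The inverse of $\mathrm{id}+\mathcal O(\varepsilon)$ is $\mathrm{id}+\mathcal O(\varepsilon)$.

(iii) If $\Phi=\mathrm{id}+A$ and $\Phi'=\mathrm{id}+A'$, with $A=\mathcal O(\varepsilon)$ and $A'=\mathcal O(\varepsilon')$, then
$$\Phi'^{-1}\circ\Phi^{-1}\circ\Phi'\circ\Phi=\mathrm{id}+[A,A']+\mathcal O\big(\varepsilon\varepsilon'(\varepsilon+\varepsilon')\big).$$

*Proof.* (i) The partial compositions satisfy $\Psi_i=\Psi_{i-1}+A_i\circ\Psi_{i-1}$. If their derivatives of orders $1,\dots,p-1$ are bounded, the chain rule gives
$$\|D^p\Psi_i\|_\infty\le(1+C\varepsilon_i)\|D^p\Psi_{i-1}\|_\infty+C\varepsilon_i.$$
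So the derivatives of each order are bounded. It follows that $\Psi_i-\mathrm{id}=\mathcal O(\varepsilon)$ and $A_i\circ\Psi_{i-1}-A_i=\mathcal O(\varepsilon_i\varepsilon)$. Now sum over $i$.

(ii) Differentiate $\Phi^{-1}=\mathrm{id}-A\circ\Phi^{-1}$ repeatedly, using $\|DA\|_\infty\le1/2$.

(iii) Put $P=\Phi\circ\Phi'$ and $E=\Phi'\circ\Phi-P$. Taylor's formula gives
$$E=(A'\circ\Phi-A')-(A\circ\Phi'-A)=[A,A']+\mathcal O\big(\varepsilon\varepsilon'(\varepsilon+\varepsilon')\big).$$
The commutator equals $P^{-1}\circ(P+E)=\mathrm{id}+\int_0^1DP^{-1}(P+tE)\,E\,dt$, and $DP^{-1}=I+\mathcal O(\varepsilon+\varepsilon')$. ∎

A *leg* is a triple $(i,t,\rho)$ with $|t|\le\rho$. It stands for the flow $e^{tf_i}$, and $\rho$ is its *size*. A *maneuver* is a finite sequence of legs. Its *map* $\Phi$ is the composition of the flows, and its *cost* is $\sum\rho^{q+1}$. A *partial map* at a leg is the composition of all earlier legs followed by an initial part of that leg. A family of maneuvers is *tame* if every partial map at a leg of size $\rho$ is $\mathrm{id}+\mathcal O(\rho)$.

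A maneuver run backwards has map $\Phi^{-1}$. Its partial maps are $\Psi\circ\Phi^{-1}$, where $\Psi$ is an original partial map at the same leg. Lemma 2 therefore gives the following rule.

**(T)** A concatenation of tame maneuvers and their reverses is tame if the maps of the pieces are $\mathrm{id}+\mathcal O(\varepsilon_i)$ and $\sum_i\varepsilon_i$ is at most a constant times the smallest leg size.

**Lemma 3.** Fix a bracket $b$, and let $|\tau|\le1$.

(a) If $\operatorname{dep}b\le j$, then for small $R$ there is a tame maneuver with $O(R^{-j})$ legs, all of size $R$, and with map $\mathrm{id}+\tau Rb+\mathcal O(|\tau|R^2)$.

(b) If $q\le\ell$ and $j\le q-1$, then for small $\delta$ there is a tame maneuver with cost $O(\delta)$, leg sizes in $[\delta^{\theta_j},\delta^{\theta_0}]$, and map
$$\mathrm{id}+\tau\delta^{\omega_j(b)}b+\mathcal O\big(|\tau|\delta^{\omega_j(b)+\theta_0}\big).$$

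*Proof.* (a) For $b=f_i$, use the single leg $(i,\tau R,R)$. For $b=[b',b'']$, take by induction the maneuvers for $(b',\tau)$ and $(b'',1)$, followed by their reverses. This uses $O(R^{-(j-1)})$ legs. By Lemma 2(iii), the map is $\mathrm{id}+\tau R^2b+\mathcal O(|\tau|R^3)$. Repeat this commutator $\lfloor1/R\rfloor$ times and apply Lemma 2(i). Rule (T) applies to both concatenations.

(b) We use induction on $j$ and on the depth of $b$, following (4). If $\operatorname{dep}b\le j$, apply (a) with $R=\delta^{\theta_j}$. The cost is $O(R^{q+1-j})=O(\delta)$. If $\omega_j(b)=\omega_{j-1}(b)$, use the maneuver from level $j-1$, whose leg sizes are at least $\delta^{\theta_{j-1}}\ge\delta^{\theta_j}$.

In the remaining case, take the commutator of the level-$j$ maneuvers for $(b',\tau)$ and $(b'',1)$. Its cost is $O(\delta)$. Both weights are at least $\theta_j\ge\theta_0$, so (T) applies and Lemma 2(iii) gives the stated map. ∎

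**Lemma 4 (Steering).** There are $r_*\in(0,1]$ and $C_*\ge1$ with the following property. For every $x\in\mathbb R^n$ and every $\bar r\in(0,r_*]$ with $\bar r\ge\min\{|x|,r_*\}$, there is a maneuver, measurable in $(x,\bar r)$, such that:

1. its leg sizes are at least $\bar r$, and its cost is at most $C_*\bar r^{\,q+1-\lambda}$;
2. each partial map $\Psi$ at a leg of size $\rho$ satisfies $\sup|\Psi-\mathrm{id}|\le C_*\rho$, and $D\Psi$, $D\Psi^{-1}$, $D^2\Psi^{-1}$ are bounded by $C_*$;
3. $|\Phi(x)|\le|x|-\min\{|x|,r_*\}+\bar r/2$.

*Proof.* First let $|x|\le r_*$ and $q\le\ell$. Choose brackets $b_1,\dots,b_n$ with $\omega_{q-1}(b_i)\le\kappa$ that are independent at $0$. For small $r_*$ we can write $-x=\sum_iv_ib_i(x)$ with $|v_i|\le A\bar r$, where $A\ge1$ is a constant. Concatenate the maneuvers of Lemma 3(b) with
$$j=q-1,\qquad \delta=(A\bar r)^{1/\kappa},\qquad \tau_i=v_i\delta^{-\omega_{q-1}(b_i)}\in[-1,1].$$
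The leg sizes are at least $\delta^{1/2}\ge\bar r$, and the cost is $O(\bar r^{1/\kappa})=O(\bar r^{\,q+1-\lambda})$. The map is $\mathrm{id}+\sum_iv_ib_i+\mathcal O(\bar r\delta^{\theta_0})$, which gives item 3 for small $r_*$. Item 2 follows from (T) and Lemma 2(ii).

If $|x|\le r_*$ and $q>\ell$, argue in the same way with brackets of depth at most $\ell$, using Lemma 3(a) with $R=A\bar r$.

If $|x|>r_*$, then $\bar r=r_*$. By Assumption 2, $-r_*x/|x|=\sum_{b\in\mathcal B}v_bb(x)$ with $|v_b|\le Ar_*$, for a constant $A\ge1$ independent of $x$. Use Lemma 3(a) with $R=Ar_*$. The error is $O(r_*^2)$ uniformly in $x$, which gives item 3, and item 2 follows as before. Once $r_*$ is fixed the cost is a constant, so item 1 holds after enlarging $C_*$. ∎

#### 7.1.3 Functions that limit every maneuver

**Lemma 5.** Let Assumptions 2 and 4 hold, and let $q\le\ell$. There are a finite family $\mathcal H$ of smooth functions and exponents $v(h)\in[1,\kappa]$ with the following properties. Each $h\in\mathcal H$ vanishes at $0$ and is bounded with bounded derivatives. One member $h_0$ has $v(h_0)=\kappa$ and $|\nabla h_0(0)|=1$. With $N(x)=\max_{h\in\mathcal H}|h(x)|^{1/v(h)}$ and the convention $N^0=1$,

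$$|f_ih(x)|\le C|x|^q\,N(x)^{v(h)-1}\qquad\text{for all } x\in\mathbb R^n,\ h\in\mathcal H,\ i\le m. \tag{8}$$

*Proof.* We work with germs at $0$ until the last paragraph. For $\omega\ge\theta_j$, let $\mathcal G^j_\omega$ be the module generated by the brackets with $\omega_j(b)\le\omega$. By (4) and the Leibniz rule,

$$\mathcal D_j\subset\mathcal G^j_\omega,\qquad \mathcal G^{j-1}_\omega\subset\mathcal G^j_\omega,\qquad [\mathcal G^j_\omega,\mathcal G^j_{\omega'}]\subset\mathcal G^j_{\omega+\omega'}. \tag{9}$$

By (4), these are the smallest modules, increasing in $\omega$, that satisfy (9). In particular, $\kappa$ depends only on the germ of $\mathcal D_0$, as claimed in Section 5.

Put $\mathcal D_j^1=\mathcal D_j$ and $\mathcal D_j^{l+1}=\mathcal D_j^l+[\mathcal D_j,\mathcal D_j^l]$. Induction on $l\ge1$ gives

$$\mathcal D_j^l\subset\mathcal G^j_{l\theta_j},\qquad \mathcal D_j^{l+1}\subset\mathcal D_{j+1}^l. \tag{10}$$

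For a module $\mathcal M$ and a linear subspace $Y$, let $\mathcal M|Y$ be the set of restrictions to $Y$ of those fields in $\mathcal M$ that are tangent to $Y$. Restriction of tangent fields commutes with brackets.

Choose subspaces $\mathbb R^n=Y_{-1}\supset Y_0\supset\dots\supset Y_{q-1}$ with $\mathbb R^n=\mathcal D_j(0)\oplus Y_j$ for $j\ge0$. By Assumption 4, $\mathcal D_j(x)$ remains complementary to $Y_j$ for $x$ near $0$. Hence

$$\mathcal D_j|Y_j=\{0\}. \tag{11}$$

Fix an integer $M\ge q+(q+1)\kappa$.

**Part 1: Elimination.** For $j=-1,\dots,q-1$ we construct a submersion $\pi_j:(\mathbb R^n,0)\to(Y_j,0)$. For $j\ge0$ we also construct a smooth vector-valued function $t^j$ with $t^j(0)=0$ and

$$|f_it^j(x)|\le C|x|^j. \tag{12}$$

Put $N_j=\max_{0\le j'\le j}|t^{j'}|^{1/\theta_{j'}}$. The induction hypothesis is that, for each $i$,

$$D\pi_j(x)f_i(x)=\sum\psi(x)\,G(\pi_j(x))+O(|x|^M). \tag{13}$$

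The sum is finite, and each term $(\psi,G)$ has an integer degree $e\ge j+1$ such that:

- **(H1)** $|\psi(x)|\le C|x|^e$ and $G\in\mathcal D_{j+1}^{e-j}|Y_j$.
- **(H2)** If $e\ge q$, then for some $\omega\ge1$ we have $G\in\mathcal G^j_\omega|Y_j$ and $|\psi(x)|\le C|x|^qN_j(x)^{\omega-1}$.

For $j=-1$, take $\pi_{-1}=\mathrm{id}$ and the single term $\psi=1$, $G=f_i$, $e=0$.

Suppose the hypothesis holds for $j-1$. Choose fields $g_1,g_2,\dots\in\mathcal D_j|Y_{j-1}$ whose values at $0$ form a basis of $\mathcal D_j(0)\cap Y_{j-1}$. To obtain them, take fields of $\mathcal D_j$ with these values and, if $j\ge1$, subtract their components along $\mathcal D_{j-1}$.

Let $E_t$ be the time-one flow of $t\cdot g=\sum_at_ag_a$. Then $(t,y)\mapsto E_t(y)$, with $y\in Y_j$, is a chart of $Y_{j-1}$ near $0$. Define $t^j$ and $\pi_j$ by
$$\pi_{j-1}(x)=E_{t^j(x)}(\pi_j(x)).$$

In this chart, a field $G$ on $Y_{j-1}$ has smooth components $c_a(t,y)\in\mathbb R$ and $\Gamma(t,y)\in Y_j$, given by
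$$G(E_t(y))=\sum_ac_a\,\partial_{t_a}E_t(y)+DE_t(y)\,\Gamma.$$
Apply $DE_t(y)^{-1}$ and the variation of constants formula. With $E_t^*$ denoting pullback, we obtain

$$\Gamma(t,y)=(E_t^*G)(y)-\sum_ac_a(t,y)\int_0^1(E_{\tau t}^*g_a)(y)\,d\tau. \tag{14}$$

Expand $\Gamma(t,y)=\sum_{|\mu|<M}t^\mu G_\mu(y)+O(|t|^M)$. We need the following fact.

**(E)** Let $\mathcal D_j\subset\mathcal M_0\subset\mathcal M_1\subset\cdots$ be modules with $[\mathcal D_j,\mathcal M_l]\subset\mathcal M_{l+1}$. If $G\in\mathcal M_0|Y_{j-1}$, then $G_\mu\in\mathcal M_{|\mu|}|Y_j$.

Indeed, the Taylor series of $E_t^*G$ in $t$ is $\sum_l\operatorname{ad}_{t\cdot g}^lG/l!$, and likewise for each $g_a$. By (14), $G_\mu$ is a combination of fields of $\mathcal M_{|\mu|}$, evaluated on $Y_j$, with smooth coefficients. It is tangent to $Y_j$ because $\Gamma$ is. This proves (E).

By the chain rule, each component of $f_it^j$ is a sum of terms $\psi c_a$, plus $O(|x|^M)$. All old degrees are at least $j$, so (12) follows. Also by the chain rule, each old term $(\psi,G)$ of degree $e$ contributes the new terms $(\psi\,(t^j)^\mu,G_\mu)$ to (13). We give such a term the degree $e'=e+|\mu|$.

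By the old (H1) and (E), $G_\mu\in\mathcal D_j^{e'-j+1}|Y_j$. If $e'=j$, the term vanishes by (11) and we discard it. Otherwise (10) gives the new (H1).

To check (H2), let $e'\ge q$. Note that $|t^j|\le N_j^{\theta_j}$ and $|t^j|\le C|x|$.

- If $e\ge q$, let $\omega$ be the old weight. By (9) and (E), $G_\mu\in\mathcal G^j_{\omega'}|Y_j$ with $\omega'=\omega+|\mu|\theta_j$. Moreover, $|\psi\,(t^j)^\mu|\le C|x|^qN_j^{\omega'-1}$.
- If $e<q$, put $\omega'=(e'-j+1)\theta_j=1+(e'-q)\theta_j$. By (10), $G_\mu\in\mathcal G^j_{\omega'}|Y_j$. Moreover, $|\psi\,(t^j)^\mu|\le C|x|^q|t^j|^{e'-q}\le C|x|^qN_j^{\omega'-1}$.

This completes the induction. Put $Z=Y_{q-1}$ and $\pi=\pi_{q-1}$. At this last stage all degrees are at least $q$, so (H2) holds for every term of (13).

**Part 2: The slowest coordinate.** Say that a field on $Z$ has weight $\omega$ if it lies in $\mathcal Z_\omega=\mathcal G^{q-1}_\omega|Z$. By (9), weights add under brackets. For $1/2\le\omega<\kappa$ we have $\mathcal Z_\omega(0)\ne Z$. Otherwise $\mathcal G^{q-1}_\omega(0)$ would contain $Z+\mathcal D_{q-1}(0)=\mathbb R^n$, contradicting the definition of $\kappa$.

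Choose fields $X_1,\dots,X_{n'}$ of weight less than $\kappa$, independent at $0$, such that for each $\omega<\kappa$ those of weight at most $\omega$ span $\mathcal Z_\omega(0)$. Then $n'<\dim Z$. So there is a smooth function $z$ on $Z$, with $dz(0)\ne0$, that vanishes on the submanifold $\{e^{t_{n'}X_{n'}}\circ\dots\circ e^{t_1X_1}(0)\}$. Differentiating in $t$ shows that every ordered product $X_1^{\mu_1}\cdots X_{n'}^{\mu_{n'}}z$ vanishes at $0$.

We claim that

$$(G_1\cdots G_lz)(0)=0\quad\text{whenever the weights of }G_1,\dots,G_l\text{ sum to less than }\kappa. \tag{15}$$

We use induction on $l$, the case $l=0$ being $z(0)=0$. Swapping two adjacent factors changes the product by a product of $l-1$ factors with the same total weight. So the value at $0$ does not depend on the order of the factors. It depends on the leftmost factor only through the value of that factor at $0$, and it does so linearly. We may therefore move each factor to the left in turn and replace it by a constant linear combination of fields $X_i$ of no larger weight. Sorting the resulting products proves (15).

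**Part 3: The family $\mathcal H$.** The family has three kinds of members.

1. The functions $(Pz)\circ\pi$, where $P$ is a product of fields $G$ from (13) with total weight $\omega(P)<\kappa$, each factor having its weight from (H2). The exponent is $\max\{1,\kappa-\omega(P)\}$. The empty product gives $h_0$, and we scale $z$ so that $|\nabla h_0(0)|=1$.
2. The $(q+1-j)$-th powers of the components of $t^j$, for $0\le j\le q-1$, with exponent $1$.
3. The functions $\tanh(x^i)^{q+1}$ of the coordinates $x^i$, with exponent $1$.

The family is finite, and its members vanish at $0$, by (15) for the first kind. Near $0$ we have $N\le1$, $N_{q-1}\le CN$ and $|x|^{q+1}\le CN$.

Inequality (8) is clear for the third kind and follows from (12) for the second. For the first kind, let $(\psi,G)$ be a term of (13) with weight $\omega\ge1$. If $\omega+\omega(P)<\kappa$, then $(GPz)\circ\pi$ belongs to $\mathcal H$, and in any case it is bounded. Hence
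$$|\psi\cdot(GPz)\circ\pi|\le C|x|^qN^{\omega-1}N^{(\kappa-\omega(P)-\omega)_+}\le C|x|^qN^{\max\{1,\kappa-\omega(P)\}-1}.$$
The remainder in (13) contributes at most $C|x|^M\le C|x|^qN^\kappa$. This proves (8) near $0$.

Finally, extend the first two kinds to $\mathbb R^n$ using a cutoff. Away from $0$, the left side of (8) is bounded, while $|x|$ and $N$ are bounded below, the latter because of the third kind. So (8) holds everywhere. ∎

#### 7.1.4 The cost of cancelling noise

For integers $k_0<k_1$, put

$$S=\Big(\sum_{k_0\le k<k_1}\alpha_k^2\Big)^{1/2},\qquad Q=\sum_{k_0\le k<k_1}\alpha_k|x_k|^q.$$

Let $v$ be a unit vector, let $H_0$ be $\mathcal F_{k_0}$-measurable, and put $H=H_0+\sum_{k_0\le k<k_1}\alpha_k\langle v,w_k\rangle$. Assumptions 1 and 3 and Burkholder's inequality give
$$\mathbb E[H^2\mid\mathcal F_{k_0}]\ge H_0^2+\sigma_0^2S^2,\qquad \mathbb E[H^4\mid\mathcal F_{k_0}]\le C(H_0^4+S^4).$$
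By the Paley–Zygmund inequality applied to $H^2$, there is $c_1>0$ with

$$\mathbb P(|H|\ge c_1S\mid\mathcal F_{k_0})\ge c_1,\qquad\text{and in particular}\qquad \mathbb P(|x_{k+1}|\ge c_1\alpha_k\mid\mathcal F_k)\ge c_1. \tag{16}$$

**Lemma 6.** Let Assumptions 1–4 hold, and let $q\le\ell$. There are $c_2,r_\dagger>0$ such that the following holds for every policy. If $S\le r\le r_\dagger$ and $\mathbb E\min\{|x_k|,1\}\le r$ for $k_0\le k<k_1$, then

$$\mathbb P\big(|x_{k_1}|\ge c_2S\ \text{ or }\ Q\ge c_2Sr^{q-\lambda}\big)\ge c_2. \tag{17}$$

Consequently,

$$c_2^2\,S\le\mathbb E|x_{k_1}|+r^{\lambda-q}\,\mathbb EQ. \tag{18}$$

*Proof.* For $h\in\mathcal H$ and $k_0\le k\le k_1$, Taylor's formula gives
$$h(x_k)=h(x_{k_0})+A_{h,k}+\sum_{i=k_0}^{k-1}\alpha_i\langle\nabla h(x_i),w_i\rangle+O\Big(\sum_{i=k_0}^{k-1}\alpha_i^2(1+|w_i|^2)\Big),$$
where $A_{h,k}=\sum_{i=k_0}^{k-1}\alpha_i\langle\nabla h(x_i),F(x_i,u_i)\rangle$. Put
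$$\eta=\max_{h,k}|h(x_k)-A_{h,k}|,\qquad \bar N=\max_{k_0\le k\le k_1}N(x_k).$$
Doob's inequality gives $\mathbb E\eta\le C(r+S+S^2)\le Cr$. By (8), $|A_{h,k}|\le CQ\bar N^{v(h)-1}$. Evaluate this at a pair $(h,k)$ attaining $\bar N$. With $v=v(h)$, we get $\bar N^v\le CQ\bar N^{v-1}+\eta$. So $\bar N\le2CQ$ or $\bar N^v\le2\eta$. Since $v\le\kappa$,

$$\bar N\le C(Q+\eta^{1/\kappa})\qquad\text{whenever }\eta\le1. \tag{19}$$

Next put
$$H=h_0(x_{k_0})+\sum_{k_0\le k<k_1}\alpha_k\langle\nabla h_0(0),w_k\rangle,\qquad \Delta=h_0(x_{k_1})-A_{h_0,k_1}-H.$$
Since $|\nabla h_0(x)-\nabla h_0(0)|^2\le C\min\{|x|,1\}$, orthogonality of martingale increments gives $\mathbb E|\Delta|\le C(S\sqrt r+S^2)\le CS\sqrt r$.

Choose a large constant $C'$ and then a small $r_\dagger$. By (16) and Markov's inequality, with probability at least $c_1/2$ we have all of
$$|H|\ge c_1S,\qquad |\Delta|\le c_1S/2,\qquad \eta\le C'r\le1.$$
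On this event, $|h_0(x_{k_1})|+|A_{h_0,k_1}|\ge c_1S/2$.

Suppose that both alternatives in (17) fail there, with $c_2\le1$. Since $q-\lambda=1/\kappa-1$ and $S\le r$, we get $Q\le r^{1/\kappa}$. By (19), $\bar N\le Cr^{1/\kappa}$. Therefore
$$|h_0(x_{k_1})|+|A_{h_0,k_1}|\le Cc_2S+Cc_2Sr^{1/\kappa-1}r^{(\kappa-1)/\kappa}\le Cc_2S.$$
This is a contradiction for small $c_2$, which proves (17). On the event in (17) we have $|x_{k_1}|+r^{\lambda-q}Q\ge c_2S$, which gives (18). ∎

### 7.2 Proof of the main results

#### 7.2.1 Proof of Theorem 1

**The epochs.** Let $\nu=e^{-r_*/2}\in(1/2,1)$. Starting from $k_0=0$, define
$$r_p=\alpha_{k_p}^{1/(\lambda+1)},\qquad L_p=\lceil3C_*r_p^{-2\lambda}\rceil,\qquad k_{p+1}=k_p+2L_p.$$
Since $\xi\le\xi^*$, every $k$ satisfies

$$\alpha_k^{-1/\xi^*}\le\frac{k+K}{K\alpha_0^{1/\xi^*}}. \tag{20}$$

Also $r_p^{-2\lambda}=\alpha_{k_p}^{-1/\xi^*}$. We can therefore choose the constants in (6) so that all $r_p$ are as small as needed, in particular at most $r_*$, and so that $\alpha_{k_{p+1}}\ge\nu^{1/4}\alpha_{k_p}$. Then $r_{p+1}\ge\nu^{1/4}r_p$, and the step sizes vary by less than a factor of two within an epoch.

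**The policy.** Fix an epoch. Write $X=x_{k_p}$, $r=r_p$, $L=L_p$ and $\bar\alpha=\alpha_{k_p}=r^{\lambda+1}$. Take the maneuver of Lemma 4 for $X$ and
$$\bar r=\max\{r,\min\{|X|,r_*\}\}.$$
To execute a leg $(i,t,\rho)$, reserve $\lceil2\rho/\bar\alpha\rceil\le3\rho/\bar\alpha$ steps. During these steps, set $u^i$ equal to $t$ divided by the sum of their step sizes, and set the other inputs to zero. That sum is at least $\rho$, so $|u^i|\le1$.

Since $\lambda\ge1$ and $\bar r\ge r$, the total number of steps is at most
$$\frac3{\bar\alpha}\sum\rho\le\frac3{\bar\alpha\,\bar r^{\,q}}\sum\rho^{q+1}\le\frac{3C_*\bar r^{\,1-\lambda}}{\bar\alpha}\le L.$$
At time $k_p$ the policy draws $U$ uniformly from $\{0,\dots,L-1\}$, independently of the past. It applies zero control for $U$ steps, executes the maneuver, and applies zero control until the epoch ends.

**The effect of noise.** For $k_p\le k\le k_{p+1}$, let $\Psi_k$ be the composition of the exact flows $e^{\alpha_iF(\cdot,u_i)}$ for $k_p\le i<k$. It is $\mathcal F_{k_p}$-measurable, and it is either the identity or a partial map. Put $y_k=\Psi_k^{-1}(x_k)$ and $\hat x_k=e^{\alpha_kF(\cdot,u_k)}(x_k)$. Then $\Psi_{k+1}^{-1}(\hat x_k)=y_k$ and $x_{k+1}=\hat x_k+\alpha_kw_k+O(\alpha_k^2)$. By item 2 of Lemma 4,
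$$y_{k+1}=y_k+\alpha_kD\Psi_{k+1}^{-1}(\hat x_k)\,w_k+O\big(\alpha_k^2(1+|w_k|^2)\big).$$
Over the epoch, $\sum\alpha_k^2\le2L\bar\alpha^2\le Cr^2$. By Assumption 1, the martingale terms sum to a sub-Gaussian vector of scale $Cr$. The remainders sum to a sub-exponential variable of scale $Cr^2$. So $\zeta_k=|y_k-X|$ satisfies

$$\mathbb E\big[e^{\zeta_k/(Cr)}\mid\mathcal F_{k_p}\big]\le2,\qquad |x_k|\le|\Psi_k(X)|+C_*\zeta_k. \tag{21}$$

**The one-epoch bound.** Put $\eta=r+C_*\zeta_{k_{p+1}}$. By (21) and item 3 of Lemma 4,
$$|x_{k_{p+1}}|\le|X|-\tfrac12\min\{|X|,r_*\}+\eta.$$
Let $g(t)=e^t-1$. Then $g(t-\frac12\min\{t,r_*\})\le\nu g(t)$ for $t\ge0$. This follows from convexity when $t\le r_*$, and by direct computation otherwise. Hence
$$g(|x_{k_{p+1}}|)\le\nu\,g(|X|)\,(1+g(\eta))+g(\eta).$$
For small $r$, (21) gives $\mathbb E[g(\eta)^q\mid\mathcal F_{k_p}]\le(Cr)^q$. So $m_p=\|g(|x_{k_p}|)\|_{L^q}$ satisfies
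$$m_{p+1}\le\nu(1+Cr_p)m_p+Cr_p\le\nu^{1/2}m_p+Cr_p.$$
Using $r_i\le\nu^{-(p-i)/4}r_p$ for $i\le p$, we obtain

$$\|x_{k_p}\|_{L^q}\le m_p\le\nu^{p/2}E_0+Cr_p. \tag{22}$$

**The bound at every time.** Let $k_p<k\le k_{p+1}$. Let $\rho(k)$ be the size of the leg executed at step $k-1$, or $0$ if there is none. Lemma 4 gives $|\Psi_k(X)|\le|X|+r+C_*\rho(k)$. A given leg of size $\rho$ covers step $k-1$ for at most $3\rho/\bar\alpha$ values of $U$. Therefore
$$\mathbb E[\rho(k)^q\mid X]\le\frac3{\bar\alpha L}\sum\rho^{q+1}\le r^{\lambda-1}\bar r^{\,q+1-\lambda}\le\bar r^{\,q}\le(r+|X|)^q.$$
Together with (21) and (22), this gives $\|x_k\|_{L^q}\le C\nu^{p/2}E_0+Cr_p$.

Each epoch contributes at most $2L_pr_p^{2\lambda}\le C$ to $\sum_i\alpha_i^{1/\xi^*}$. Hence $p+1\ge c\sum_{i<k}\alpha_i^{1/\xi^*}$, and
$$\|x_k\|_{L^q}\le CE_0\exp\Big(-c\sum_{i<k}\alpha_i^{1/\xi^*}\Big)+C\alpha_k^{1/(\lambda+1)}.$$
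Comparing the sum with an integral gives the three cases. When $\xi=\xi^*$ we have $\alpha^{1/\xi^*}=K\alpha_0^{1/\xi^*}$, so taking $C\ge1/c$ in (6) ensures $\phi\ge1$. ∎

#### 7.2.2 Proof of Theorem 2

If $q>\ell$, then $\lambda_q=\lambda_\ell$ and $\|\cdot\|_{L^q}\ge\|\cdot\|_{L^\ell}$. So we may assume $q\le\ell$. Let $\epsilon\in(0,1)$ be a small constant.

**The step sizes (6).** Put $r=\alpha_{k_0}^{1/(\lambda+1)}\le r_\dagger$ and $k_1=k_0+\lfloor r^{-2\lambda}\rfloor$. By (20), the step sizes in this window lie in $[\alpha_{k_0}/2,\alpha_{k_0}]$. So $r/3\le S\le r$, and the step sizes sum to at most $r^{1-\lambda}$. If $\|x_k\|_{L^q}\le\epsilon r$ for all $k_0\le k\le k_1$, then (18) gives $c_2^2r/3\le\epsilon r+\epsilon^qr$. This is false for small $\epsilon$.

**Arbitrary step sizes.** Suppose that $\|x_k\|_{L^q}\le\epsilon k^{-1/(2\lambda)}$ for all large $k$. Put
$$I_j=[2^j,2^{j+1}),\qquad r_j=2^{-j/(2\lambda)},\qquad S(I)=\Big(\sum_{k\in I}\alpha_k^2\Big)^{1/2}.$$
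For large $j$ and $I\subset I_j$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in I}\alpha_k\mathbb E|x_k|^q\le2^{j/2}S(I)\,\epsilon^qr_j^q=\epsilon^qS(I)\,r_j^{q-\lambda}. \tag{23}$$

We first show that the steps cannot be large. By (16), $\alpha_k\le c_1^{-2}\mathbb E|x_{k+1}|\le r_j/2$ on $I_j$. If $S(I_j)>r_j$, then some initial segment of $I_j$ has $r_j/2\le S\le r_j$. Applying (18) and (23) to it, with $r=r_j$, gives
$$c_2^2S\le\epsilon r_j+\epsilon^qS\le3\epsilon S,$$
which is false for small $\epsilon$. Hence $S(I_j)\le r_j$ for all $j\ge j_0$, where $j_0$ is large.

We next show that the steps cannot be small. Let $\Lambda=\sup_{j\ge j_0}S(I_j)/r_j\in(0,1]$, and choose $j\ge j_0$ with $S(I_j)\ge\Lambda r_j/2$. Take
$$k_0=2^j,\qquad k_1\ge2^{j+1},\qquad r=(1-2^{-1/\lambda})^{-1/2}r_j.$$
Then $\Lambda r_j/2\le S\le r\le r_\dagger$. Since $q+1-\lambda>0$, inequalities (18) and (23) give
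$$\tfrac12c_2^2\Lambda r_j\le\mathbb E|x_{k_1}|+r^{\lambda-q}\epsilon^q\Lambda\sum_{i\ge j}r_i^{q+1-\lambda}\le\mathbb E|x_{k_1}|+C\epsilon^q\Lambda r_j.$$
Letting $k_1\to\infty$ yields $c_2^2/2\le C\epsilon^q$, which is false for small $\epsilon$. ∎

#### 7.2.3 Proof of Corollary 1

Combine Theorems 1 and 2 for $q=2$ with Lemma 1. It remains to show that $\lambda_2>2$ when $\ell\ge3$. A bracket with $\omega_1(b)\le1$ either has length at most three or has two factors of length at most two. In both cases its depth is at most two. Such brackets do not span when $\ell\ge3$, so $\kappa_2>1$. ∎

#### 7.2.4 Proof of Proposition 1

Lemma 5 with $q=\ell$ has $\kappa=1$, so $|f_ih_0|\le C|x|^\ell$. Suppose that $2d-1<\ell$, that is, $\ell-a(\beta-1)>1$. The given trajectories converge to $0$, so
$$|h_0(x(0))|\le C\int_0^\infty|x(t)|^\ell\,dt\le C\int_0^{V(x(0))}v^{\ell/a-\beta}\,dv\le C|x(0)|^{\ell-a(\beta-1)}.$$
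Here the constants may depend on those in (3). The right side is $o(|x(0)|)$, which contradicts $\nabla h_0(0)\ne0$. ∎

### 7.3 Proof of the almost sure results

We prove Corollary 2. For the upper bound, apply Theorem 1 with $\xi=\xi^*$ and an integer $q\ge\ell$ such that $q\epsilon>1$. Then $\mathbb P(|x_k|>k^{-1/(2\ell)+\epsilon})=O(k^{-q\epsilon})$, and the Borel–Cantelli lemma applies.

For the lower bound, take $q=\ell=\lambda$, and suppose that $\sum_k|x_k|^{2\ell}<\infty$ with positive probability. Fix a small $\epsilon>0$. For some $k'$, the event
$$\mathcal A=\Big\{\sum_{k\ge k'}|x_k|^{2\ell}\le\epsilon^{2\ell}\Big\}$$
has positive probability. By Lévy's zero–one law, there are $k_0\ge k'$ and $\Omega_0\in\mathcal F_{k_0}$ with $\mathbb P(\mathcal A\mid\Omega_0)\ge1-\epsilon$.

We now condition on $\Omega_0$. This preserves Assumptions 1 and 3 from time $k_0$ on, so (16) and Lemma 6 remain valid. For $k\ge k_0$ we have $\mathbb E\min\{|x_k|,1\}\le2\epsilon\le r_\dagger$. Since $\epsilon<c_1$, (16) also gives $\alpha_k\le\epsilon/c_1\le r_\dagger/2$.

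If $\sum_{k\ge k_0}\alpha_k^2>r_\dagger^2$, choose $k_1$ with $r_\dagger/2\le S\le r_\dagger$. Then $|x_{k_1}|\le\epsilon<c_2S$ on $\mathcal A$. Otherwise $S\le r_\dagger$ for every $k_1$. Since $x_k\to0$ on $\mathcal A$, we can then choose $k_1$ so that $|x_{k_1}|<c_2\alpha_{k_0}\le c_2S$ on $\mathcal A$, outside an event of probability $\epsilon$.

In both cases, the Cauchy–Schwarz inequality gives $Q\le S\epsilon^\ell<c_2S$ on $\mathcal A$. So the event in (17), with $r=r_\dagger$, has probability at most $2\epsilon<c_2$. This contradicts Lemma 6. ∎

### 7.4 Verification of the exponents in the examples

**The chained form.** Constant fields commute. So every nonzero bracket of depth $e\ge1$ is obtained from $f_2$ by bracketing $e$ times with $f_1$, and it equals $\pm\partial_{e+2}$. Call such a bracket $b_e$.

By (7), $\omega_j(b_q)\ge1$ for all $j\le q-1$. For $e>q$,
$$\omega_j(b_e)=\min\{\omega_{j-1}(b_e),\ \theta_j+\omega_j(b_{e-1})\}.$$
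Since $\theta_j\ge1/(q+1)$, induction on $j$ and $e$ gives $\omega_j(b_e)\ge(e+1)/(q+1)$ for $e\ge q$. Spanning requires $e=n-2$. With Lemma 1, this gives $\kappa_q=(n-1)/(q+1)$, and hence $\lambda_q=(q+1)(n-2)/(n-1)$ for $q\le n-2$.

**The system of Section 5.2.** Take $q=2$. Brackets of length at most four have weight at most $4/3$ and span $X_1,\dots,X_5$. Reaching $X_6$ requires a bracket of length five. Such a bracket has a factor of length at least three, whose weight is at least $1$. Its own weight is therefore at least $\min\{5/3,3/2\}=3/2$. The bracket $[[f_1,f_2],[f_1,[f_1,f_2]]]=-X_6$ attains this value. So $\kappa_2=3/2$ and $\lambda_2=7/3$. ∎
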